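# What Tuning the Budget Buys in Regret-Robust RLHF: A Phase Transition at $p=2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust regret optimization (DRRO) has been proposed as a remedy for reward over-optimization that is less pessimistic than distributionally robust optimization (DRO). We ask which policies DRRO can reach when its $\ell_p$ ambiguity budget is tuned freely and the response set is large. For $p<2$ and unbounded proxy scores with finite moments, DRRO is all or nothing. At every budget it is asymptotically a mixture of the uniform policy and a policy on a vanishing fraction of top-scoring responses. For Gaussian scores on $n$ responses, it jumps from one extreme to the other at budget $n\sqrt{2(2-p)\log n}$. For $2\le p<\infty$, DRRO is DRO at an explicitly rescaled budget, up to a dimension-free error that vanishes with the largest response probability. Hence, when true quality is a continuous function of proxy rank, tuned DRRO never beats tuned DRO in the limit for any finite $p$. For $p<2$ it can be far worse. Under $\ell_1$ ambiguity, one mis-scored response is enough to reverse the known dominance of DRRO over DRO.

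## 1 Introduction

Reinforcement learning from human feedback (RLHF) optimizes a learned proxy for human preference. True quality often peaks after a moderate amount of optimization and then falls (Gao et al., 2023). A safeguard against this effect is useful if some setting of its parameter stops the policy near the peak.

Wang, Liu and Blanchet (2026), henceforth WLB, propose to minimize worst-case regret over an $\ell_p$ ball of rewards around the proxy. For $p=1$ they derive a water-filling policy that is greedy at small budgets and tends to the uniform policy at large ones. They also prove that it has at least the true value of DRO whenever the proxy ranks all responses correctly.

That comparison gives both methods the same budget, but in practice the budget is tuned. A method could look less pessimistic merely because it measures the budget on a different scale. This suggests a different question: **as the budget varies, which policies does regret robustness produce, and does it offer anything that value robustness does not?**

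We answer this question for large response sets. The mechanism can be read from the dual norm in the regret objective. If $q$ is the dual exponent and the policy $\pi$ is spread out, then informally
$$\|e_i-\pi\|_q\approx 1-\pi_i+\tfrac1q\textstyle\sum_j\pi_j^q .$$
The term $-\pi_i$ rewards covering a response that the proxy may underrate. The last term penalizes concentration, and so guards against responses that the proxy overrates. For a policy spread over $k$ responses, the two terms have orders $k^{-1}$ and $k^{1-q}$. When $p<2$ the guard is negligible. When $p\ge2$ it determines the policy, and it is the same guard that DRO uses.

**Contributions.**

1. **All or nothing.** For $p<2$, we bound the distance from DRRO to a mixture of two extremes, uniformly over budgets. The bound covers approximate optimizers and every symmetric norm with a lower $p$-estimate. A companion bound covers the smoothed objective of WLB.
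2. **Sharp limits.** The mass that water-filling leaves on the top response is determined by the extreme value index of the proxy. For Gaussian proxies, we locate the critical budget for every $p<2$.
3. **Equivalence.** For $2\le p<\infty$, we give an explicit conversion between DRRO and DRO budgets, with no assumption on the distribution of proxy scores.
4. **Tuned comparison.** For every finite $p$, a diffuse DRRO policy is nearly a mixture of DRO policies. We deduce that tuned DRO matches tuned DRRO, and we give examples where it is much better.

Section 2 sets up the model, Section 3 treats $p<2$, and Section 4 compares the two criteria. Related work and all proofs are in the appendices.

## 2 Promptwise Model and Budget Paths

Fix a prompt with $n\ge2$ responses and proxy rewards $r_1>r_2\ge\dots\ge r_n$. A policy is a point $\pi$ of the simplex $\Delta_n$, and $U$ is the uniform policy. Distances between policies are in total variation, $\mathrm{TV}(\pi,\pi')=\frac12\|\pi-\pi'\|_1$. Throughout, $1/p+1/q=1$.

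For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and a budget $\delta>0$, the worst-case regret is
$$\Psi(\pi)=\max_{\|\Delta\|\le\delta}\max_i\langle e_i-\pi,r+\Delta\rangle=\max_i\{r_i+\delta\|e_i-\pi\|_*\}-\langle\pi,r\rangle. \tag{2.1}$$
The second form follows by exchanging the maxima, as in WLB's Proposition 3.3. A *DRRO policy* minimizes $\Psi$. A *DRO policy* maximizes the worst-case value $\langle\pi,r\rangle-\delta\|\pi\|_*$. The norm is $\ell_p$ unless stated otherwise.

The DRO policies are standard. For $1\le p<\infty$ and $s<r_1$, put
$$\rho^s_i=\frac{(r_i-s)_+^{p-1}}{\sum_j(r_j-s)_+^{p-1}},$$
where $x_+^0$ means $\mathbf 1\{x>0\}$. Hölder's inequality gives $\langle\pi,r\rangle-\|(r-s)_+\|_p\|\pi\|_q\le s$, with equality at $\rho^s$. Thus $\rho^s$ is a DRO policy at budget $\|(r-s)_+\|_p$, and every positive budget has this form. For $p=1$, it is uniform on a set of top responses.

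**Random proxies.** Theorems 3.1, 4.1 and 4.2 are deterministic. For limit statements, $r$ is the ordered sample of $n$ independent draws from a continuous law $F$. We place all $n$ on one probability space through the usual representation
$$r_i=V(\Gamma_{n+1}/\Gamma_i),\qquad V(x)=F^{-1}(1-1/x), \tag{2.2}$$
where the $\Gamma_i$ are partial sums of independent standard exponentials. Each limit holds on a single event of probability one, for all budget sequences and all choices of optimizer. In particular, budgets may depend on the proxy. We call $F$ *regular* if it is unbounded above and all its moments are finite.

## 3 All-or-Nothing Behavior Below $p=2$

### 3.1 A Bound for Every Budget

Let $\bar r$ be the average proxy reward, and define
$$v=\frac1n\sum_i|r_i-\bar r|,\qquad H_k=r_k-\bar r.$$
For $u\in(0,\frac12]$, the *all-or-nothing policies* are
$$\mathcal E_u=\big\{\alpha U+(1-\alpha)\nu:\ \alpha\in[0,1],\ \nu\in\Delta_n\text{ supported on }\{1,\dots,\lceil un\rceil\}\big\}.$$
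Outside the top $u$-fraction of responses, such a policy ignores the proxy.

A norm is *symmetric* if it is invariant under permutations and sign changes and $\|e_1\|=1$. It has a *lower $p$-estimate* if $\|x+y\|^p\ge\|x\|^p+\|y\|^p$ whenever $x$ and $y$ have disjoint supports. Examples are the $\ell_{p'}$ norms with $p'\le p$ and their convex combinations. Put $\omega_k=(k-1)^{1-q}$ for $p>1$ and $k\ge2$. Put $\omega_k=0$ for $p=1$ and $k\ge1$.

**Theorem 3.1 (All or nothing).** *Let $1\le p<\infty$, and let the norm be symmetric with a lower $p$-estimate. Let $u\in(0,\frac12]$, and let $k$ satisfy $H_k>0$, with $k\ge2$ if $p>1$. For every budget, every policy with $\Psi(\pi)\le\min\Psi+\zeta$ satisfies*
$$\operatorname{dist}(\pi,\mathcal E_u)\le 2u+\frac{4v/u+2\zeta}{H_k}+4\sqrt{\frac{n\,\omega_kH_1}{H_k}}.$$

The budget does not appear on the right. The middle term is small when the top scores stand far above the typical spread. The last term can be small only when $p<2$.

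**Corollary 3.2 (Large response sets).** *Let $F$ be regular, and let $1\le p<2$ or $p=\infty$. There are $u_n\to0$ such that the distance from DRRO policies to $\mathcal E_{u_n}$ tends to zero, uniformly over budgets.*

The corollary includes $p=1$ and $p=\infty$, the two geometries that WLB single out as having coordinate-local bonuses. Their algorithm targets a smoothed form of the $\ell_1$ objective, which behaves in the same way.

**Proposition 3.3 (Smoothed objective).** *For all $\delta,\tau>0$ and $u\in(0,\frac12]$, every maximizer of $\langle\pi,r\rangle-\tau\log\sum_ie^{(r_i-\delta\pi_i)/\tau}$ over $\Delta_n$ satisfies*
$$\operatorname{dist}(\pi,\mathcal E_u)\le2u+\frac{4v}{uH_1}\Big(1+\frac{2\tau}{H_1}\Big).$$

For Gaussian proxies, the all-or-nothing conclusion therefore holds at every temperature $\tau=o(\log n)$.

### 3.2 Size of the Leftover Mass

For $p=1$, water-filling gives response $i\ge2$ the mass $(r_i-t)_+/\delta$ and leaves the rest on response 1. We can compute how much is left. Define
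$$K(\delta)=\max\Big\{k:\ \sum_{i\le k}(r_1-r_i)\le\delta\Big\},$$
which bounds the size of the support. Recall that $F$ has *extreme value index* $\gamma$ if, for some positive function $\kappa$ and all $y>0$,
$$\frac{V(xy)-V(x)}{\kappa(x)}\to\frac{y^\gamma-1}{\gamma}\qquad(x\to\infty). \tag{3.1}$$
The limit is read as $\log y$ when $\gamma=0$.

**Theorem 3.4 (Mass on the top response).** *Let $p=1$ and let $F$ have extreme value index $\gamma$. If $K(\delta_n)\to\infty$ and $K(\delta_n)/n\to0$, then DRRO policies satisfy*
$$\pi_1\to\begin{cases}1,&\gamma\ge0,\\ 1+\gamma,&-1<\gamma<0,\\ 0,&\gamma\le-1.\end{cases}$$

For Gaussian, exponential or Pareto scores, the support grows without bound while the policy converges to the greedy one. Bounded scores need not prevent an atom. If $1-F(x)=(1-x)^b$ on $[0,1]$, the top response keeps mass $(1-1/b)_+$.

### 3.3 The Critical Budget

**Theorem 3.5 (Sharp threshold).** *Let $F$ be standard Gaussian, $1\le p<2$ and $\eta\in(0,1)$. Put*
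$$\delta_c=n\sqrt{2(2-p)\log n}.$$

*(a) If $\delta_n\le(1-\eta)\delta_c$, DRRO policies put mass $1-o(1)$ on the top $n^{p-1+\eta}$ responses. If also $p=1$ and $\delta_n\ge1$, then $\pi_1\to1$.*

*(b) If $\delta_n\ge(1+\eta)\delta_c$, then $\mathrm{TV}(\pi,U)\to0$.*

The passage from the top responses to the uniform policy thus happens in a window of vanishing relative width. The constant in $\delta_c$ vanishes as $p\uparrow2$.

## 4 Comparing DRO and DRRO After Tuning

### 4.1 Equivalence from $p=2$ On

Put $\theta_2=1$, and $\theta_p=\min\{1,\,q-1,\,|q-2|\}$ for other $p\in(1,\infty)$. Constants $C_p$ depend only on $p$.

**Theorem 4.1 (Budget conversion).** *Let $2\le p<\infty$ and $s<r_1$. Let $\pi$ be a DRRO policy at budget $\|(r-s)_+\|_{p-1}$, and recall that $\rho^s$ is the DRO policy at budget $\|(r-s)_+\|_p$. Then*
$$\mathrm{TV}(\pi,\rho^s)\le C_p\min\big\{\|\pi\|_\infty,\ \|\rho^s\|_\infty^{1/p}\big\}^{\theta_p}.$$

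Both budgets range over $(0,\infty)$ as $s$ varies. The two families therefore agree wherever either policy is diffuse, and they differ there only in how the budget is measured.

The theorem also shows that the range of $p$ in Corollary 3.2 is exact. For Gaussian scores, $\rho^0$ is diffuse and gives no mass to negative scores. It gives vanishing mass to any vanishing fraction of responses. So for $2\le p<\infty$, DRRO has policies bounded away from $\mathcal E_{u_n}$.

There is an algorithmic consequence. With $\delta=\|(r-s)_+\|_{p-1}$, the first-order conditions show that $\rho^s$ maximizes $\langle\pi,r\rangle-\frac\delta q\sum_i\pi_i^q$. The gradient of this objective is the shaped reward $r_i-\delta\pi_i^{q-1}$. WLB's Proposition 4.5 shows that the exact DRRO bonus is not coordinate-local for these $p$. This local shaping nevertheless recovers the DRRO policy up to the error above.

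### 4.2 Tuned DRO Matches Tuned DRRO

**Theorem 4.2 (Simulation by DRO).** *For $p=1$, every DRRO policy is a mixture of the policies $\rho^s$. For $1<p<\infty$, every DRRO policy $\pi$ is within $C_p\|\pi\|_\infty^{\theta_p}$ of such a mixture. Hence, for every true reward $r^\star\in\mathbb R^n$,*
$$\langle\pi,r^\star\rangle\le\sup_s\langle\rho^s,r^\star\rangle+C_p\|\pi\|_\infty^{\theta_p}\big(\max_ir_i^\star-\min_ir_i^\star\big),$$
*with no error term when $p=1$.*

To model over-optimization, let true quality depend on proxy rank: $r^\star_i=g(i/n)$ for a continuous function $g$ on $[0,1]$. In the limit, greedy optimization earns $g(0)$ and the uniform policy earns $\int_0^1g$. Let $J_n^{\rm DRRO}$ be the supremum of $\langle\pi,r^\star\rangle$ over DRRO policies at all budgets, and let $J_n^{\rm DRO}=\sup_s\langle\rho^s,r^\star\rangle$.

**Corollary 4.3 (Value after tuning).** *Let $F$ be regular.*

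*(a) For $1\le p<\infty$, $\limsup\,(J_n^{\rm DRRO}-J_n^{\rm DRO})\le0$.*

*(b) For $1\le p<2$, $\limsup J_n^{\rm DRRO}\le\max\{g(0),\int_0^1g\}$.*

*(c) Let $F$ be standard Gaussian, $1\le p<2$ and $\varepsilon\in(0,1)$. There is a continuous $g:[0,1]\to[0,1]$, strictly decreasing on $[\varepsilon,1]$, with $\limsup J_n^{\rm DRRO}\le\varepsilon$ and $\liminf J_n^{\rm DRO}\ge1-\varepsilon$.*

By part (b), no budget lets DRRO profit from a peak of true quality at an interior quantile. In part (c), the proxy ranks all responses correctly except the top $\varepsilon$-fraction.

### 4.3 One Mis-Scored Response

WLB's Theorem 6.1 says that $\ell_1$ DRRO dominates DRO at equal budgets if the proxy ranking is correct. One error in that ranking can reverse the conclusion.

**Corollary 4.4 (Reversal).** *Let $p=1$ and let $F$ be standard Gaussian. Set $r_1^\star=0$ and $r_i^\star=r_i$ for $i\ge2$. Uniformly over budgets whose ambiguity ball contains $r^\star$, DRRO has true value at most $o(\sqrt{\log n})$. At the smallest such budget, DRO has true value $(1-o(1))\sqrt{2\log n}$, which is asymptotically optimal.*

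## 5 Conclusion

For large response sets with regular proxy scores, $\ell_p$ regret robustness has two regimes. Below $p=2$ it skips the intermediate policies that a safeguard against over-optimization should supply. For finite $p\ge2$ it supplies them, and they are the policies of DRO.

These results concern promptwise objectives with unweighted norms, and the budget conversion depends on the prompt. For Gaussian scores, the rate obtained from Theorem 3.1 is only $(\log n)^{-1/4}$. We do not analyze finite-group training stopped after a fixed number of updates, so the results do not contradict the experiments of WLB. They suggest looking for the source of those gains in the sampled training dynamics.

## Appendix A. Literature Review

**Regret versus value robustness.** The closest work is WLB, from which we take the model, formula (2.1), the $\ell_1$ water-filling rule and the smoothed objective. Bitar (2024) shows that regret robustness for linear objectives draws decisions toward the center of the feasible set, whereas DRO draws them toward the origin. Fiechtner and Blanchet (2025) identify smooth and quadratic problems in which DRRO stays near or at the nominal decision. Nietert and Kuhn (2026) separate regret optimization from DRO in linear regression, with regret as the measure of performance. To our knowledge, the full DRRO budget path has not been studied as the number of actions grows.

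**Over-optimization and sparse policies.** The policies $\rho^s$ are known. For $p=1$ they are the quantilizers of Taylor (2016). For $p>1$ they are the sparsemax and entmax maps (Martins and Astudillo, 2016; Peters et al., 2019). These appear in alignment through $\chi^2$ and Rényi regularization (Huang et al., 2025; Zhang et al., 2026). Kwa et al. (2024) show that KL regularization can fail under heavy-tailed errors by moving a little mass far into the tail. Our failure is related in spirit, but it comes from the regret criterion and already occurs for Gaussian scores.

**Tools.** Lower $p$-estimates and their duality are classical (Lindenstrauss and Tzafriri, 1979). The ratio $R$ in Appendix C is essentially the reciprocal of a statistic of Neves et al. (2006). Its limit is standard extreme value theory. What is new there is its role in the regret-optimal policy.

## Appendix B. Proofs of the All-or-Nothing Bounds

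We repeatedly use the following fact. If $\pi\in\Delta_n$ and $x\ge0$ is nonzero, then $|\|x\|_1-1|\le\|\pi-x\|_1$, and therefore
$$\mathrm{TV}(\pi,x/\|x\|_1)\le\|\pi-x\|_1. \tag{B.1}$$
If $x=0$, the right side equals 1, so the distance bounds drawn from (B.1) hold trivially.

Adding a constant to $r$ changes no optimizer, so assume $\bar r=0$. Put $L=v/u$ and $I=\{i:|r_i|\le L\}$. By Markov's inequality, at most $un$ indices lie outside $I$. Given $\pi$, let $i_0$ minimize $\pi_i$ over $I$, and set
$$\lambda=\pi_{i_0}\le\frac2n,\qquad \epsilon=\sum_{i:\,r_i\le L}(\pi_i-\lambda)_+.$$

**Lemma B.1.** $\operatorname{dist}(\pi,\mathcal E_u)\le\epsilon+2u$.

*Proof.* Let $x_i=\lambda$ if $r_i\le L$, and $x_i=\max\{\pi_i,\lambda\}$ otherwise. Then $x-\lambda\mathbf 1$ is nonnegative and supported on at most $un$ top responses. Also $\|\pi-x\|_1=\epsilon+\sum_{i\notin I}(\lambda-\pi_i)_+\le\epsilon+2u$. Apply (B.1). ∎

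**Proof of Theorem 3.1.** Write $\xi=\sqrt{n\omega_kH_1/H_k}$. We may assume $L\le H_k/2$, since otherwise the bound exceeds 1.

*Step 1: the dual norm.* The norm and its dual are symmetric, and hence monotone in the absolute values of the coordinates. In particular, $1-\pi_i\le\|e_i-\pi\|_*\le2$.

Let $p>1$, let $x$ and $y$ have disjoint supports, and let $\Delta'$ and $\Delta''$ be the restrictions of a vector $\Delta$ to those supports. Hölder's inequality and the lower estimate give
$$\langle x+y,\Delta\rangle\le\|x\|_*\|\Delta'\|+\|y\|_*\|\Delta''\|\le(\|x\|_*^q+\|y\|_*^q)^{1/q}\|\Delta\|.$$
Thus $\|x+y\|_*^q\le\|x\|_*^q+\|y\|_*^q$. By iteration, $\|\cdot\|_*\le\|\cdot\|_q$. If $p=1$, the norm is $\ell_1$ and $\|e_i-\pi\|_*=1-\pi_i$.

*Step 2: moving the excess to the top.* Define $\pi'_i=\min\{\pi_i,\lambda\}$ if $r_i\le L$, and $\pi'_i=\max\{\pi_i,\chi\}$ if $i\le k$. Leave the other coordinates unchanged. Choose $\chi\ge0$ so that the added mass is $\epsilon$. Then $\pi'\in\Delta_n$ and $\langle\pi'-\pi,r\rangle\ge\epsilon H_k/2$.

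We claim that whenever $\pi_i'\ge\pi_i$,
$$\|e_i-\pi'\|_*\le\|e_i-\pi\|_*+2\omega_k. \tag{B.2}$$
This is clear for $p=1$. For $p>1$, let $J=\{j\ne i:\pi'_j>\pi_j\}$ and $b=1-\pi_i'$. Off $J$, we have $|e_i-\pi'|\le|e_i-\pi|$ coordinatewise. On $J$, we have $\pi'_j=\chi$. Both $|J|\chi$ and $(k-1)\chi$ are at most $b$, so $|J|\chi^q\le b^q\omega_k$. Since $b\le\|e_i-\pi\|_*$, Step 1 gives
$$\|e_i-\pi'\|_*^q\le(1+\omega_k)\|e_i-\pi\|_*^q,$$
which implies (B.2).

Now suppose $\pi_i'<\pi_i$. Then $\pi_i'=\lambda=\pi'_{i_0}$, so $\|e_i-\pi'\|_*=\|e_{i_0}-\pi'\|_*$ by symmetry. Moreover $r_i\le r_{i_0}+2L$, and (B.2) applies to $i_0$.

The maximum in (2.1) therefore rises by at most $2L+2\delta\omega_k$. Near-optimality of $\pi$ yields
$$\epsilon\le\frac{4L+2\zeta+4\delta\omega_k}{H_k}. \tag{B.3}$$
If $\delta\xi\le nH_1$, then $4\delta\omega_k/H_k\le4\xi$, and Lemma B.1 finishes the proof.

*Step 3: large budgets.* Suppose $\delta\xi>nH_1$, so that $p>1$. We may assume $\xi\le1$ and $\zeta\le H_1$, since otherwise the bound exceeds 1. By Step 1,
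$$\|e_i-U\|_*\le(1-\tfrac1n)\big(1+(n-1)^{1-q}\big)^{1/q}\le1-\tfrac1n+\omega_k.$$
Hence, for every $i$,
$$r_i+\delta(1-\pi_i)-H_1\le\Psi(\pi)\le\Psi(U)+\zeta\le2H_1+\delta(1-\tfrac1n+\omega_k).$$
This gives $(\frac1n-\pi_i)_+\le\omega_k+(3H_1-r_i)/\delta$. Summing over $i$,
$$\mathrm{TV}(\pi,U)\le n\omega_k+3nH_1/\delta\le\xi^2+3\xi\le4\xi.$$
Since $U\in\mathcal E_u$, the proof is complete. ∎

**Proof of Corollary 3.2.** Almost surely $\Gamma_i/i\to1$. The empirical moments and absolute moments also converge almost surely, by the fourth-moment bound and the Borel–Cantelli lemma. That argument does not depend on how different $n$ are coupled.

So $v=O(1)$. Regularity and (2.2) give $H_1\le n^{o(1)}$, and $H_k\to\infty$ for $k=\lceil n^\beta\rceil$ with $\beta<1$. For $p<2$, choose $\beta\in(p-1,1)$, so that $n\omega_kH_1\to0$. Apply Theorem 3.1 with $u_n=H_k^{-1/2}$.

Finally, $\|e_i-\pi\|_1=2(1-\pi_i)$. Hence $p=\infty$ is the case $p=1$ with the budget doubled. ∎

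**Proof of Proposition 3.3.** We may assume $L\le H_1/2$. Let $\sigma\in\Delta_n$ satisfy $\sigma_i\propto e^{(r_i-\delta\pi_i)/\tau}$. The first-order conditions give a number $\mu$ with $r_i+\delta\sigma_i\le\mu$ for all $i$, with equality on the support of $\pi$. In particular, $\mu>H_1$.

Consider any $j$ with $r_j\le L$ and $\pi_j>\lambda$. Then $\delta\sigma_j=\mu-r_j\ge H_1/2$, so there are at most $2\delta/H_1$ such indices. For each of them,
$$\delta(\pi_j-\lambda)=r_j-r_{i_0}+\tau\log\frac{\sigma_{i_0}}{\sigma_j}\le2L+\tau\log\frac{\mu-r_{i_0}}{\mu-r_j}\le2L+\frac{4L\tau}{H_1}.$$
Thus $\epsilon\le(4L/H_1)(1+2\tau/H_1)$, and Lemma B.1 applies. ∎

## Appendix C. Proof of the Leftover-Mass Theorem

We first recall the water-filling argument of WLB's Theorem 3.5, keeping track of all optimizers. For $p=1$, DRRO minimizes $t-\langle\pi,r\rangle$ subject to $\pi_i\ge(r_i-t)_+/\delta$. This is feasible exactly when $t\ge t_0$, where $\sum_i(r_i-t_0)_+=\delta$. Since $r_1>r_2$, all spare mass goes to response 1:
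$$\pi_i=\frac{(r_i-t)_+}{\delta}\quad(i\ge2),\qquad \pi_1\ge\frac{(r_1-t)_+}{\delta}. \tag{C.1}$$
The optimal $t$ minimizes the convex function $f(t)=t+\delta^{-1}\sum_i(r_1-r_i)(r_i-t)_+$ over $[t_0,\infty)$.

**Proof of Theorem 3.4.** Write $K=K(\delta)$ and $\Sigma_k=\sum_{i\le k}(r_1-r_i)$, and suppose $2\le K<n$. The slope of $f$ on $(r_{k+1},r_k)$ is $1-\Sigma_k/\delta$. So $t=\max\{t_0,t_1\}$ for some unconstrained minimizer $t_1\in[r_{K+1},r_K]$. If $t_1>r_{K+1}$, then $\delta=\Sigma_K$. In all cases, $\delta=\Sigma_K+\vartheta(r_1-t_1)$ for some $\vartheta\in[0,1]$.

Define
$$R=\frac1K\sum_{i\le K}\frac{r_i-t_1}{r_1-t_1}=\int_0^1\frac{r_{\lceil sK\rceil}-t_1}{r_1-t_1}\,ds.$$
Then $\delta=(r_1-t_1)(K(1-R)+\vartheta)$, and (C.1) gives
$$0\le\pi_1-\Big(1-\frac{KR}{K(1-R)+\vartheta}\Big)_+=\frac{r_1-t}{\delta}\le\frac1{K(1-R)+\vartheta}. \tag{C.2}$$

Work on the event $\Gamma_i/i\to1$, and put $x_n=\Gamma_{n+1}/\Gamma_K\to\infty$. The convergence in (3.1) is locally uniform, by monotonicity. Hence, for $s\in(0,1)$,
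$$\frac{r_{\lceil sK\rceil}-t_1}{\kappa(x_n)}\to\frac{s^{-\gamma}-1}{\gamma}.$$

If $\gamma\ge0$, letting $s\downarrow0$ shows that $(r_1-t_1)/\kappa(x_n)\to\infty$. Bounded convergence then gives $R\to0$.

If $\gamma<0$, the same step shows that the lower limit of $(r_1-t_1)/\kappa(x_n)$ is at least $-1/\gamma$. In this case $V(\infty)<\infty$ and $(V(\infty)-V(x))/\kappa(x)\to-1/\gamma$ (de Haan and Ferreira, 2006, Lemma 1.2.9). So the limit equals $-1/\gamma$, and
$$R\to\int_0^1(1-s^{-\gamma})\,ds=\frac{-\gamma}{1-\gamma}.$$
Substituting either limit into (C.2) proves the theorem. ∎

## Appendix D. Proofs of the Comparison Theorems

Let $1<p<\infty$ and $a=p-1=1/(q-1)$. Constants $C$ and implied constants depend only on $p$. For a DRRO policy $\pi$, write $m=\|\pi\|_\infty$ and $d_i=\|e_i-\pi\|_q$.

**First-order conditions.** The only vertex that can be optimal is $e_1$, because $\Psi(e_j)>2^{1/q}\delta>\Psi(e_1)$ for $j\ge2$. Suppose $\pi\ne e_1$. Then every $d_i$ is positive and differentiable at $\pi$.

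Let $T=\max_i(r_i+\delta d_i)$, and let $A$ be the set of maximizing indices. By the subdifferential rule for a maximum, there is $\sigma\in\Delta_n$, supported on $A$, such that $\pi$ minimizes $\delta\sum_i\sigma_id_i-\langle\pi,r\rangle$ over the simplex. Put
$$w_i=\sigma_id_i^{1-q},\qquad W=\sum_iw_i,\qquad\psi(x)=x^{q-1}+(1-x)^{q-1}.$$
Differentiating gives a number $\mu$ such that $z_j=(r_j-\mu)/\delta$ satisfies
$$z_j+w_j\psi(\pi_j)\le W\pi_j^{q-1},\quad\text{with equality if }\pi_j>0. \tag{D.1}$$
Consequently $c_j=(z_j/W)_+^a$ satisfies
$$c_j\le\pi_j,\quad\text{with equality if }j\notin A. \tag{D.2}$$

With $S=\sum_i\pi_i^q\le m^{q-1}$, define $D(x)=((1-x)^q+S-x^q)^{1/q}$ on $[0,m]$. Then
$$d_i=D(\pi_i),\qquad1-m\le D\le(1+m^{q-1})^{1/q},\qquad-D'=\psi/D^{q-1}. \tag{D.3}$$
If $m\le\frac12$, it follows that $W=1+O(m^{\min\{1,q-1\}})$.

**Lemma D.1.** *Suppose $m\le\frac12$. There is a vector $x$ with $\|\pi-x\|_1\le Cm^{\theta_p}$ of the following form.*

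*(i) If $p\ge2$, then $x=((r-s')_+/\delta)^a$ for some $s'\in\mathbb R$.*

*(ii) If $p<2$, then $x=\int(r-s)_+^a\,\nu(ds)$ for some nonnegative measure $\nu$.*

*Proof.* Let $p>2$. The map $y\mapsto y_+^a$ is convex. For $\pi_j>0$, its tangent at $\pi_j^{q-1}$ and (D.1) give
$$0\le\pi_j-c_j\le a\,\pi_j^{2-q}\,\frac{w_j\psi(\pi_j)}W\le2a\,m^{2-q}\,\frac{w_j}W.$$
So $\|\pi-c\|_1\le2am^{2-q}$. Take $x=W^ac=z_+^a$ and use the estimate on $W$.

Now let $p\le2$, so that $q\ge2$. Then $-D'=1+O(m)$ and $W=1+O(m)$. Put $t=T-\delta D(0)$ and $h=(r-t)_+/\delta$. The definition of $T$ gives
$$\frac{r_i-t}\delta\le D(0)-D(\pi_i)=(1+O(m))\pi_i,$$
with equality for $i\in A$. Together with (D.2), this yields $\max\{h_i,(z_i)_+^a\}=(1+O(m))\pi_i$ for every $i$. Hence
$$\|\pi-\max\{h,z_+^a\}\|_1\le Cm.$$
For $p=2$, the maximum equals $(r-\min\{t,\mu\})_+/\delta$, which completes (i).

For $p<2$, put $b=(\mu-t)_+/\delta$ and $x=h+(z_+^a-b)_+$. We have $\max\{h,z_+^a\}=h+(z_+^a-h)_+$, and $b\le h_i\le b+z_i$ whenever $z_i>0$. Therefore, by (D.1),
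$$\|x-\max\{h,z_+^a\}\|_1\le\sum_i(z_i)_+\le W\sum_i\pi_i^{q-1}\le Cm^{q-2}.$$

It remains to represent $x$. Let $\mathrm B$ be the beta function. For $0<a<1$ and $y_0>0$,
$$(y-t)_+=\frac1{\mathrm B(1+a,1-a)}\int_t^\infty\frac{(y-s)_+^a}{(s-t)^a}\,ds,$$
$$(y_+^a-y_0^a)_+=\frac{y_0^a}{\mathrm B(a,1-a)}\int_{y_0}^\infty\frac{(y-s)_+^a}{s\,(s-y_0)^a}\,ds.$$
The first identity is the beta integral. For the second, let $\beta=y/y_0>1$ and substitute $u=(y-s)/(s-y_0)$. The integral becomes
$$\int_0^\infty u^{a-1}\Big(\frac\beta{u+\beta}-\frac1{u+1}\Big)du=(\beta^a-1)\,\mathrm B(a,1-a).$$
The first identity represents $h$. The second, with $y=z_i$ and $y_0=b^{1/a}$, represents $(z_+^a-b)_+$. If $b=0$, that vector already has the required form. ∎

**Proof of Theorem 4.2.** For $p=1$, (C.1) shows that $\pi$ is nonincreasing and constant on ties. Let $U_k$ be uniform on the top $k$ responses, and put $\pi_{n+1}=0$. Then $\pi=\sum_kk(\pi_k-\pi_{k+1})U_k$, and each $U_k$ with a positive coefficient is some $\rho^s$.

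For $p>1$, the claim is trivial if $m>\frac12$. Otherwise it follows from Lemma D.1 and (B.1). The value bound follows by linearity. ∎

**Proof of Theorem 4.1.** The choice of budget gives $\rho^s=((r-s)_+/\delta)^a$. If $m\le\frac12$, take $x$ from Lemma D.1(i). One of $x$ and $\rho^s$ dominates the other coordinatewise, so
$$\|x-\rho^s\|_1=|\|x\|_1-1|\le\|\pi-x\|_1.$$
Thus $\mathrm{TV}(\pi,\rho^s)\le Cm^{\theta_p}$. This bound is trivial if $m>\frac12$.

It remains to show $m\le Cm_0^{1/p}$, where $m_0=\|\rho^s\|_\infty$. We may assume $m>m_0$. Put $\varepsilon=m_0^{q-1}\ge m_0$, so that $r_1-s=\delta\varepsilon$. Since $\|e_i-\rho^s\|_q\le1+\varepsilon$ and $\langle\rho^s,r\rangle\ge s$, we have $\Psi(\rho^s)\le\delta(1+2\varepsilon)$.

The support of $\rho^s$ has at least $1/m_0$ elements, so it contains an index $i$ with $\pi_i\le m_0$. For this index,
$$\Psi(\pi)\ge r_i-r_1+\delta d_i\ge\delta(d_i-\varepsilon),$$
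and hence $d_i\le1+3\varepsilon$. The largest coordinate of $\pi$ is not at $i$. Therefore
$$m^q\le d_i^q-(1-\pi_i)^q\le(1+3\varepsilon)^q-(1-\varepsilon)^q\le C\varepsilon.$$
Since $(q-1)/q=1/p$, the claim follows. ∎

**Lemma D.2.** *If $n\to\infty$ and $\delta/H_1\to\infty$, then $m\to0$.*

*Proof.* Bound the maximum in (2.1) below by an average, and use $\Psi(\pi)\le\Psi(U)$. This gives
$$\frac1n\sum_id_i\le\|e_1-U\|_q+\frac{2H_1}\delta\to1.$$
For all indices but one, $d_i\ge((1-\pi_i)^q+m^q)^{1/q}\ge(1+m^q)^{1/q}-\pi_i$. Averaging gives $m\to0$. ∎

## Appendix E. Proof of the Threshold Theorem

**Lemma E.1.** *Let $1\le p<2$, and let $\pi\ne e_1$ be a DRRO policy. There are $\mu\in\mathbb R$ and a vector $c\ge0$, with $c_j=0$ whenever $r_j<\mu$, such that:*

*(i) $\sum_{j:\pi_j>0}(\mu-r_j)_+\le\delta$;*

*(ii) $\mu\ge r_k-\delta\omega_k$ for all $k\ge2$;*

*(iii) $\pi_j\le\pi_i+C_p(r_j-r_i)_+/\delta+c_j$ for all $i,j$.*

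*For $p>1$, these are the $\mu$ and $c$ of Appendix D.*

*Proof.* Let $p=1$. The first-order conditions read $r_j+\delta\sigma_j\le\mu$, with equality on the support of $\pi$. Here $\sigma\in\Delta_n$ is supported on the maximizers of $r_j-\delta\pi_j$. Parts (i) and (ii) follow at once. For (iii), take $c_j=\pi_j\mathbf 1\{r_j\ge\mu\}$. If $r_j<\mu$ and $\pi_j>0$, then $\sigma_j>0$, so $r_j-\delta\pi_j\ge r_i-\delta\pi_i$.

Let $p>1$. On the support, (D.1) gives $-z_j\le w_j(1-\pi_j)^{q-1}\le\sigma_j$, which proves (i).

For (ii), choose $j\le k$ with the least $\pi_j$. For $i\ne j$ we have $d_i\ge1-\pi_i\ge(k-1)\pi_j$. So (D.1) gives $z_j\le\sum_{i\ne j}\sigma_i(\pi_j/d_i)^{q-1}\le\omega_k$.

For $j\notin A$, part (iii) follows from (D.2). For $j\in A$, we have $\delta(D(\pi_i)-D(\pi_j))\le r_j-r_i$. Since $\psi\ge2^{2-q}$, (D.3) gives $-D'\ge2^{1-q}$, and (iii) follows. ∎

For the Gaussian law, $V(x)\sim\sqrt{2\log x}$. The derivative of $V$ with respect to $\log x$ is the Mills ratio at $V(x)$, which decreases to zero. With (2.2) and the convergence of empirical moments, this gives the following facts almost surely.

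- **(G1)** $\bar r\to0$ and $\sum_ir_i^2=O(n)$.
- **(G2)** $r_k\sim\sqrt{2(1-\beta)\log n}$ if $\log k/\log n\to\beta\in[0,1)$.
- **(G3)** $r_1-r_k\to0$ for fixed $k$.
- **(G4)** If $K\to\infty$ and $\limsup K/n<1$, then $r_{\lceil sK\rceil}-r_{K+1}=O(1)$ for each $s\in(0,1)$.

**Proof of Theorem 3.5.** Put $a=p-1$ and $\ell=\sqrt{2(1-a)\log n}$, so that $\delta_c=n\ell$.

*(a)* We may assume $\pi\ne e_1$. Apply Lemma E.1(ii) with $k=\lceil n^\beta\rceil$ and $a<\beta<1$. Then $\delta\omega_k\to0$, and letting $\beta\downarrow a$ gives $\liminf\mu/\ell\ge1$. By (i) and (G1), the support has at most $(1-\eta+o(1))n$ elements. Let $K+1$ be the first index with zero mass.

Fix a small $\varepsilon>0$, and put $M=(1-\varepsilon)\ell$ and $L=(1-2\varepsilon)\ell$. Eventually $M<\mu$. By (iii) with $i=K+1$,
$$\sum_{j:\,r_j\le L}\pi_j\le\frac C\delta\sum_{j\le K:\ r_j\le L}(r_j-r_{K+1}). \tag{E.1}$$
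The right side is zero if $r_{K+1}\ge L$. Along the remaining values of $n$, (G2) gives $K\to\infty$, and $G=M-r_{K+1}\ge\varepsilon\ell\to\infty$.

For $j\le K$, put $x_j=\min\{1,(r_j-r_{K+1})/G\}$. By (G4) and bounded convergence, their average $\bar x$ tends to zero. By (i),
$$\delta\ge\sum_{j\le K}(M-r_j)_+=GK(1-\bar x).$$
So (E.1) is at most $C\bar x/(1-\bar x)\to0$. For small enough $\varepsilon$, (G2) shows that every response outside the top $n^{a+\eta}$ eventually has $r_j\le L$. This proves the first claim.

Now let $p=1$ and $\delta\ge1$, and use the notation of Appendix C, with $K=K(\delta)$. By (G3), $K\to\infty$. Since $\delta\ge\Sigma_K\ge Kr_1-O(n)$, we have $\limsup K/n\le1-\eta$. Pass to a subsequence on which $K/n$ converges. If the limit is zero, Theorem 3.4 applies with $\gamma=0$. Otherwise $r_1-t_1\to\infty$, so (G4) gives $R\to0$, and (C.2) gives $\pi_1\to1$.

*(b)* We first show $\sum_jc_j\to0$. For $p=1$, the first-order conditions in Lemma E.1 hold at every optimizer. Summing them gives $\mu\ge\bar r+\delta/n$, which eventually exceeds $r_1$. So $c=0$.

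For $p>1$, Lemma D.2 gives $m\to0$. Hence $\pi\ne e_1$, $W\to1$, and $\psi(\pi_j)\to1$ uniformly in $j$. Summing (D.1) over $j$ gives
$$\frac{n(\mu-\bar r)}\delta\ge\sum_jw_j\psi(\pi_j)-Wm^{q-2}\to1.$$
So eventually $\mu\ge(1+\eta/2)\ell$. By (G2), for some $\beta<a$, at most $n^\beta$ responses have $c_j>0$. Each has $c_j\le(r_1/(\delta W))^a=O(n^{-a})$. Thus $\sum_jc_j\to0$.

In both cases, average (iii) over $i$ and sum over $j$. By (G1),
$$\mathrm{TV}(\pi,U)=\sum_j\Big(\pi_j-\frac1n\Big)_+\le O(n/\delta)+\sum_jc_j\to0.\qquad∎$$

## Appendix F. Proofs of the Over-Optimization Corollaries

**Proof of Corollary 4.3.** If $u_n\to0$, continuity of $g$ shows that every policy in $\mathcal E_{u_n}$ has true value at most $\max\{g(0),\int g\}+o(1)$. Part (b) now follows from Corollary 3.2.

For (a), the case $p=1$ is Theorem 4.2. For $p>1$, take any sequence of DRRO policies and pass to a subsequence on which $m=\|\pi\|_\infty$ converges. If the limit is zero, apply Theorem 4.2.

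Otherwise Lemma D.2 gives $\delta=O(H_1)\le n^{o(1)}$. Take $k=\lceil\sqrt n\rceil$ and $u_n=H_k^{-1/2}$, so that $\delta\omega_k\to0$. Then (B.3) and Lemma B.1 give $\operatorname{dist}(\pi,\mathcal E_{u_n})\to0$. The true value is therefore at most $\max\{g(0),\int g\}+o(1)$. DRO approaches both of these values, since $\rho^{r_2}=e_1$ and $\rho^s\to U$ as $s\to-\infty$.

For (c), take $s=V(2/\varepsilon)$. By (2.2), $r_{\lceil xn\rceil}\to V(1/x)$ for $x\in(0,1)$, and (G1) supplies uniform integrability. So the law of $i/n$ under $\rho^s$ converges to the law on $(0,\varepsilon/2)$ with density proportional to $(V(1/x)-s)^{p-1}$. Choose $\varepsilon'>0$ so that this law gives mass at least $1-\varepsilon$ to $[\varepsilon',\varepsilon/2]$.

Let $g(0)=0$ and $g=1$ on $[\varepsilon',\varepsilon/2]$, with linear interpolation in between. After $\varepsilon/2$, let $g$ decrease strictly and continuously to zero, fast enough that $\int g\le\varepsilon$. Then $\liminf J_n^{\rm DRO}\ge1-\varepsilon$, and part (b) gives the bound for DRRO. ∎

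**Proof of Corollary 4.4.** For large $n$, the ball contains $r^\star$ exactly when $\delta\ge r_1$, and $r_1\ge1$.

If $1\le\delta\le n$, Theorem 3.5(a) gives $\pi_1\to1$. The true value is then at most $(1-\pi_1)r_2=o(\sqrt{\log n})$.

If $\delta>n$, put $h_i=(r_i-t)_+/\delta$ with $t$ from (C.1), so that $\sum_ih_i\le1$. Since $r_1>0$,
$$\langle\pi,r^\star\rangle\le\sum_ir_ih_i=\bar r\sum_ih_i+\sum_i(r_i-\bar r)\Big(h_i-\frac{(\bar r-t)_+}\delta\Big)\le|\bar r|+\frac{\sum_i(r_i-\bar r)^2}\delta=O(1).$$

Finally, consider DRO at budget $r_1$. Its true value is at least its worst-case value. That is at least the worst-case value of the uniform policy on the top $k=\lceil\log n\rceil$ responses. The latter is at least $r_k-r_1/k=(1-o(1))\sqrt{2\log n}$, by (G2). No policy has true value above $r_2\sim\sqrt{2\log n}$. ∎
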